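\documentclass[conference]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}\nolimits}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\Hmax}{H_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Smooth R\'enyi Entropy of Ergodic Quantum Sources with Arbitrary Quantum Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the {\em conditional} smooth min- and max-entropy rates of ergodic quantum information sources. The source emits finite-dimensional quantum systems, the side information is an arbitrary von Neumann algebra, and the two are assumed to be jointly stationary and ergodic. We prove that for every $\epsilon>0$ there is a {\em single} state of the whole infinite system, $\epsilon$-close to the source in trace distance, whose conditional min- and max-entropy rates both equal the conditional von Neumann entropy rate of the source. This is a counterpart of the Shannon-McMillan-Breiman theorem for quantum side information. It implies the fully quantum asymptotic equipartition property for ergodic sources, with a strong converse. For classical symbols with a positive conditional entropy rate, it also implies that an infinite key can be extracted on-line at that rate, with total error $\epsilon$.
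\end{abstract}

\section{Introduction}
Smooth R\'enyi entropies, due to Renner and Wolf \cite{RW04} for probability distributions and to Renner and K\"onig \cite{RK05} for density matrices, measure how much randomness a system yields and how far it can be compressed. Schoenmakers, Tjoelker, Tuyls and Verbitskiy \cite{STTV07} used the quantum Shannon-McMillan theorem \cite{BKSS04} to identify their rates for a stationary, ergodic source. They left open the conditional case, which is the one needed in cryptography.

The conditional asymptotic equipartition property (AEP) is known for i.i.d.\ sources \cite{TCR09}, also in infinite dimensions \cite{FAR11,FGR22}. There are related results for almost i.i.d.\ states \cite{MSR26} and for sequential processes obeying Markov conditions \cite{DFR20}. For ergodic sources one case is easy. If the side information on $n$ symbols consists of $n$ further finite-dimensional systems, one applies the unconditional result twice and subtracts, using the chain rules of \cite{VDTR13}. But an adversary need not have one system per symbol, nor a finite entropy that can be subtracted. She may hold a field that has interacted with all symbols, or the purification of the entire source, which is given only as the commutant of a representation.

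In this paper we settle the conditional case with no restriction on the side information. Let $\rho$ be a stationary, ergodic state of a chain of $d$-level systems $A_i$ together with any von Neumann algebra $\cE$, and let $h$ be its conditional von Neumann entropy rate. We will prove (Theorem~\ref{thm:main}) that arbitrarily close to $\rho$ in trace distance there is a state $\sigma$, in general not stationary, with
\begin{align*}
\Hmin(A_0\ldots A_{n-1}|\cE)_\sigma&=nh+o(n),\\
\Hmax(A_0\ldots A_{n-1}|\cE)_\sigma&=nh+o(n).
\end{align*}
The usual AEP, in which each block length is smoothed separately, follows for every smoothing parameter in $(0,1)$ (Theorem~\ref{thm:aep}). To our knowledge even this consequence is new.

That one $\sigma$ serves for all $n$ corresponds to the step from convergence in probability to almost sure convergence. For a classical source, one obtains $\sigma$ by conditioning on an event on which the convergence in Breiman's theorem is uniform. The step matters for a generator that never stops: ergodicity gives no bound on the errors at successive block lengths, so these errors cannot be added up. With a single smoothing, classical symbols with $h>0$ can be hashed on-line into an infinite key of rate $h$ that is secure as a whole (Theorem~\ref{thm:key}).

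The closest earlier result of this kind is the chained typical subspace theorem of Bjelakovi\'c {\em et al.} \cite{BKSS03}. It has no side information, and it bounds the diagonal entries of the density matrices in a chosen basis rather than their eigenvalues. Drescher and Fawzi \cite{DF13} smooth finitely many nested systems at once, again without side information, at an error proportional to their number. For general families of subsystems, simultaneous smoothing is impossible \cite{Col26}.

Our proof borrows several ideas. We smooth from the largest system downwards as in \cite{DF13}, by spectral cuts resembling Cuculescu's projections \cite{Cuc71}. The orthogonality of the resulting errors is familiar from tensor-train truncation \cite{Ose11}. Grouping eigenvalues into bands is a standard device (see \cite{TH13}), and our entropy count is modelled on the covering argument of Ornstein and Weiss \cite{OW83}, with random dyadic intervals as in harmonic analysis. What lets us handle side information is that coherences between distant bands are automatically small. Hence the bands can be smoothed separately and then recombined coherently, at a cost independent of their number.

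\section{Preliminaries}\label{sec:prelim}
Logarithms are natural, $d\geq2$ is a fixed integer, and $[n]=\{0,\ldots,n-1\}$. For finite $I\subset\mZ$, let $\cA_I$ be the tensor product of one algebra of $d\times d$ matrices for each site in $I$, with its usual trace $\tr$. Let $\cA$ be the $C^*$-algebra generated by all $\cA_I$. Functionals are positive but not necessarily normalized. On von Neumann algebras, functionals, maps and representations are normal. A map on the side information is extended by the identity on $\cA$. We write $\omega_\xi$ for the functional induced by a vector $\xi$.

\begin{definition}[Source with side information]\label{def:source}
Let $\cE$ be a von Neumann algebra with an automorphism $\theta$. Let $T$ be the automorphism of the $C^*$-tensor product $\cA\otimes\cE$ that moves site $i$ to site $i+1$ and acts as $\theta$ on $\cE$. A source is a state $\rho$ on $\cA\otimes\cE$ whose restriction $\rho_\cE$ is normal. It is stationary if $\rho\circ T=\rho$. It is ergodic if, moreover, every $T$-invariant functional $g\leq\rho$ is a multiple of $\rho$.
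\end{definition}
Thus the ergodic sources are the extreme points of the stationary ones. Side information given by a $C^*$-algebra, such as a second spin chain, is included by passing to its bidual.

For a functional $\gamma$ on $\cA_I\otimes\cN$, where $\cN$ is any von Neumann algebra, averaging over the $d^{2|I|}$ Weyl unitaries gives
\begin{equation}\label{eq:weyl}
\gamma\leq d^{|I|}\,\tr\otimes\gamma_\cN .
\end{equation}

If $\gamma=\omega_\xi$ and $\gamma'=\omega_\chi$ in two representations, the fidelity $F(\gamma,\gamma')$ is the supremum of $|\ip{v\chi}{\xi}|$ over all contractions $v$ intertwining the representations \cite{Alb83}. It is monotone in both arguments, and equals $\|\gamma^{1/2}\gamma'^{1/2}\|_1$ for densities with respect to a trace. For states, $1-F\leq\frac12\|\gamma-\gamma'\|\leq\sqrt{1-F^2}$.

\begin{definition}[Conditional entropies, cf.\ \cite{BFS16}]
For a functional $\gamma$ on $\cA_I\otimes\cN$,
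\begin{align*}
\Hmin(I|\cN)_\gamma&=-\log\inf\{\nu(1):\gamma\leq\tr\otimes\nu\},\\
\Hmax(I|\cN)_\gamma&=\log\sup\{F(\gamma,\tr\otimes\nu)^2:\nu(1)=1\},\\
H(I|\cN)_\gamma&=-S(\gamma\,\|\tr\otimes\gamma_\cN),
\end{align*}
where $\nu$ ranges over functionals on $\cN$ and $S$ is Araki's relative entropy.
\end{definition}
For states, $\Hmin$ and $\Hmax$ are the sandwiched conditional R\'enyi entropies of orders $\infty$ and $1/2$, and the entropies of the intermediate orders lie between them \cite{BST18}. Monotonicity of $F$ gives
\begin{equation}\label{eq:fid}
2\log F(\gamma,\gamma')\leq\Hmax(I|\cN)_{\gamma'}-\Hmin(I|\cN)_\gamma .
\end{equation}

We use the following consequences of (\ref{eq:weyl}) and the standard properties of relative entropy \cite[Chapter~5]{OP93}.
\begin{itemize}
\item[(H1)] $|H(I|\cN)_\gamma|\leq\gamma(1)|I|\log d$.
\item[(H2)] $H(I|\cN)_\gamma$ is homogeneous and superadditive in $\gamma$, and upper semicontinuous under pointwise convergence.
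\item[(H3)] It does not decrease if $\gamma$ is composed with a unital completely positive map from another algebra into $\cN$.
\item[(H4)] Let $\cN$ have a faithful finite trace $\tau$, put $\Tr=\tr\otimes\tau$, and let $\gamma$ have a bounded density, also written $\gamma$. Then
\[ H(I|\cN)_\gamma=-\Tr(\gamma\log\gamma)+\tau(\gamma_\cN\log\gamma_\cN). \]
With (H3), this shows that $H(I|\cN)_\gamma$ is subadditive over disjoint sets $I$.
\end{itemize}

\begin{definition}[Smooth entropies and entropy rate]\label{def:smooth}
For a source $\rho$, let $\Hmin^\epsilon(I|\cE)_\rho$ be the supremum of $\Hmin(I|\cE)_\sigma$, and $\Hmax^\epsilon(I|\cE)_\rho$ the infimum of $\Hmax(I|\cE)_\sigma$, over all states $\sigma$ on $\cA_I\otimes\cE$ with $\frac12\|\sigma-\rho\|\leq\epsilon$ on that algebra. For stationary $\rho$, let
\[ h=\inf_{n\geq1}\frac1n H([n]|\cE)_\rho . \]
\end{definition}
We check below that this infimum is also the limit. By (H1), $|h|\leq\log d$.

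We will need Haagerup's reduction theorem. Its last assertion is part of the construction given in \cite[Section~2]{HJX10}.
\begin{theorem}[\protect{\cite[Theorem~2.1]{HJX10}}]\label{thm:haagerup}
Let $\varphi$ be a faithful state on $\cE$. There are a von Neumann algebra $\cR\supseteq\cE$, a faithful conditional expectation $\Phi:\cR\to\cE$, increasing von Neumann subalgebras $\cR_m$ with weak$^*$-dense union in $\cR$, and conditional expectations $\Phi_m:\cR\to\cR_m$ preserving $\varphi\circ\Phi$. Each $\cR_m$ has a faithful finite trace, with respect to which the density of $\varphi\circ\Phi$ is bounded and has a bounded inverse.
\end{theorem}
The linear forms $x\mapsto\varphi(\Phi(yx))$ with $y\in\bigcup_m\cR_m$ are norm dense in the predual of $\cR$. Hence, for every functional $\omega$ on $\cA_I\otimes\cR$,
\begin{equation}\label{eq:mart}
\|\omega\circ\Phi_m-\omega\|\to0 .
\end{equation}

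For key extraction we also need the leftover hash lemma for von Neumann algebras.
\begin{theorem}[\cite{BFS16}]\label{thm:hash}
Let $\gamma$ be a state of a finite classical variable $X$ and a von Neumann algebra $\cN$. Let $f$ be drawn from a two-universal family of functions into $\{0,1\}$, and let $\mu$ be the uniform state of a bit. Then
\[ \Ex_f\|\gamma_{f(X)\cN}-\mu\otimes\gamma_\cN\|\leq\big(2e^{-\Hmin(X|\cN)_\gamma}\big)^{1/2}. \]
\end{theorem}

\section{Main Result}
In this section $\rho$ is a stationary, ergodic source. The support $p$ of $\rho_\cE$ is $\theta$-invariant, and replacing $\cE$ by $p\cE p$ changes no entropy of a state supported by $p$. In constructing $\sigma$ we may therefore assume that $\rho_\cE$ is faithful.

\subsection{Reduction to the Tracial Case}
We apply Theorem~\ref{thm:haagerup} to $\rho_\cE$, and extend $\rho$ to $\cA\otimes\cR$ as $\rho\circ\Phi$. Let $\cK$ be the GNS space of this extension and $\Omega$ its cyclic vector. Let $\cH$ be the closure of $(\cA\otimes\cE)\Omega$, and $V$ the projection onto $\cH$. Then $V$ commutes with $\cA\otimes\cE$, and $\omega_\psi=\omega_\psi\circ\Phi$ for $\psi\in\cH$. On $\cH$, the shift is implemented by the unitary $U:y\Omega\mapsto T(y)\Omega$.

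By (H3),
\[ H(I|\cE)_\rho\leq H(I|\cR_m)_\rho\leq H(I|\cE)_{\rho\circ\Phi_m}. \]
So $H(I|\cR_m)_\rho\to H(I|\cE)_\rho$, by (\ref{eq:mart}) and (H2). By (H4) and stationarity, $H([n]|\cE)_\rho$ is then subadditive in $n$, and the infimum defining $h$ is a limit.

We will smooth vectors rather than states. Put
\[ a_I(\xi)=e^{-\frac12\Hmin(I|\cE)_{\omega_\xi}},\qquad b_I(\xi)=e^{\frac12\Hmax(I|\cE)_{\omega_\xi}}, \]
and define $a^m_I$ and $b^m_I$ in the same way with $\cR_m$ in place of $\cE$.

\begin{lemma}\label{lemma:norms}
On $\cH$, the function $a_I$ is a norm and $b_I$ is its dual norm:
\[ b_I(\xi)=\sup\{|\ip{\chi}{\xi}|:a_I(\chi)\leq1\}. \]
For $I\subseteq J$, the norms $a_I$ and $a_J$ differ by a factor of at most $d^{|J\setminus I|/2}$ in either direction, and so do $b_I$ and $b_J$. Also, $a_\emptyset=b_\emptyset=\|\cdot\|$. The same holds for $a^m_I$ and $b^m_I$ on $\cK$.
\end{lemma}
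\begin{IEEEproof}
The triangle inequality for $a_I$ follows from $\omega_{\xi+\chi}\leq(1+t)\omega_\xi+(1+1/t)\omega_\chi$ by optimizing $t>0$. Clearly $a_\emptyset=\|\cdot\|$. Restricting an inequality $\omega_\xi\leq\tr\otimes\nu$ from $J$ to $I$ gives $a_I^2\leq d^{|J\setminus I|}a_J^2$. Inequality (\ref{eq:weyl}), with $\cN=\cA_I\otimes\cE$, gives $a_J^2\leq d^{|J\setminus I|}a_I^2$.

By (\ref{eq:fid}), $|\ip{\chi}{\xi}|\leq a_I(\chi)b_I(\xi)$. Conversely, let $\chi_0$ induce $\tr\otimes\nu$ in some representation, with $\nu(1)=1$. For an intertwining contraction $v$ into $\cH$ we have $\omega_{v\chi_0}\leq\tr\otimes\nu$, so $a_I(v\chi_0)\leq1$. This proves the duality, which gives the remaining claims on $b_I$. The proof for $\cR_m$ is identical.
\end{IEEEproof}
In particular, all these norms are continuous, and hence weakly lower semicontinuous.

\begin{lemma}\label{lemma:limit}
The following statements hold for $a$, and also with $b$ in place of $a$.
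\begin{enumerate}
\item If $\psi\in\cH$, then $\limsup_m a^m_I(\psi)\leq a_I(\psi)$.
\item If $\xi_k\to\xi$ weakly in $\cK$ and $m_k\to\infty$, then $a_I(V\xi)\leq\liminf_k a_I^{m_k}(\xi_k)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We start with $a$. For $\psi\in\cH$, composing $\omega_\psi\leq\tr\otimes\nu$ with $\Phi$ shows that $a^m_I(\psi)\leq a_I(\psi)$ for every $m$. For the second part, $a^m_I$ increases with $m$, so lower semicontinuity gives $a^m_I(\xi)\leq\liminf_k a^{m_k}_I(\xi_k)$ for each fixed $m$. Now $\omega_{V\xi}\leq\omega_\xi$ on $\cA_I\otimes\cE$. Applying (\ref{eq:weyl}) to the positive part of $\omega_\xi-\omega_\xi\circ\Phi_m$ on $\cA_I\otimes\cR$, we get
\[ a_I(V\xi)^2\leq a^m_I(\xi)^2+d^{|I|}\|\omega_\xi-\omega_\xi\circ\Phi_m\|. \]
The last term tends to $0$ by (\ref{eq:mart}).

The statements for $b$ follow by duality. If $\chi\in\cH$ and $a_I(\chi)\leq1$, then
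\[ |\ip{\chi}{V\xi}|=\lim_k|\ip{\chi}{\xi_k}|\leq\liminf_k b^{m_k}_I(\xi_k), \]
which is the second part. For the first, choose $\chi_m\in\cK$ with $a^m_I(\chi_m)\leq1$ and $|\ip{\chi_m}{\psi}|\geq b^m_I(\psi)-1/m$. These vectors are bounded. The weak limit $\chi$ of any subsequence satisfies $a_I(V\chi)\leq1$, so $|\ip{\chi}{\psi}|=|\ip{V\chi}{\psi}|\leq b_I(\psi)$.
\end{IEEEproof}

\subsection{Tracial Case}
We now fix $m$. None of the constants below depends on it. Let $\tau$ be the trace on $\cR_m$, let $\Tr=\tr\otimes\tau$, and let $r$ be the density of $\rho$ on $\cR_m$.

Given an integer {\em width} $w\geq1$ and an {\em offset} $u\in[w]$, put $\kappa_z=e^{-u-wz}$ for $z\in\mZ$. The {\em band} $P_z$ is the spectral projection of $r$ for $(\kappa_{z+1},\kappa_z]$. Only finitely many bands are nonzero. The operator $\kappa=\sum_z\kappa_zP_z$ satisfies
\[ r\leq\kappa,\qquad\tau(\kappa)\leq e^w. \]
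Let $\cM_I$ consist of the elements of $\cA_I\otimes\cR_m$ that commute with all bands. Note that $\kappa$ is central in $\cM_I$.

Consider a vector $\xi=y\Omega$, with $y\in\cA_K\otimes\cR_m$ for some finite $K$. By (\ref{eq:weyl}), $\omega_\xi$ has a bounded density $\Gamma_I(\xi)$ on $\cA_I\otimes\cR_m$. Its density on $\cM_I$ is
\[ \gamma_I(\xi)=\sum_zP_z\Gamma_I(\xi)P_z . \]
We call such a vector {\em admissible} if $\gamma_\emptyset(\xi)\leq r$. Thus $\Omega$ is admissible, and admissible vectors have norm at most $1$.

The next lemma bounds the entropies of $\Gamma_I(\xi)$ in terms of its diagonal blocks alone. Put $c=18\log d$.

\begin{lemma}\label{lemma:bands}
Let $\xi$ be admissible and $I\neq\emptyset$.
\begin{enumerate}
\item If $\gamma_I(\xi)\leq\lambda\kappa$, then $a^m_I(\xi)^2\leq c|I|e^w\lambda$.
\item If $Z$ is the support projection of $\gamma_I(\xi)$, then $b^m_I(\xi)^2\leq\Tr(\kappa Z)$.
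\item For each $w$ there is an offset such that, for all finite $K$,
\[ \|\Gamma_K(\Omega)-\gamma_K(\Omega)\|_1\leq22\,d^{2|K|}/w. \]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For the first part, put $D=d^{|I|}$ and $\Gamma=\Gamma_I(\xi)$. Since $\Gamma\geq0$, the operator norm of $P_z\Gamma P_{z+k}$ is at most $\lambda\sqrt{\kappa_z\kappa_{z+k}}$. Its range lies under $P_z$, and $\Tr(P_z)=D\tau(P_z)$. So, for $k\geq1$,
\begin{equation}\label{eq:decay}
\|P_z\Gamma P_{z+k}\|_1\leq\lambda D\,\kappa_z\tau(P_z)\,e^{-k/2}.
\end{equation}
Let $L=\lceil2\log(3D^2)\rceil$, so that $L\leq9|I|\log d$. For $j\in[L]$, let $Q_j$ be the sum of the $P_z$ with $z\equiv j$ modulo $L$. By the pinching inequality,
\[ \Gamma\leq L\sum_jQ_j\Gamma Q_j=L(\gamma_I(\xi)+\Delta), \]
where $\Delta$ is the sum of the blocks $P_z\Gamma P_{z'}$ for which $z-z'$ is a nonzero multiple of $L$. By (\ref{eq:decay}),
\[ \|\Delta\|_1\leq\frac{2\lambda De^w}{e^{L/2}-1}\leq\frac{\lambda e^w}{D}. \]
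Applying (\ref{eq:weyl}) to the positive part of $\Delta$, we find $\nu\geq0$ in $\cR_m$ with $\Delta\leq1\otimes\nu$ and $\tau(\nu)\leq\lambda e^w$. Hence $\Gamma\leq1\otimes L(\lambda\kappa+\nu)$, and $a^m_I(\xi)^2\leq2L\lambda e^w$.

For the second part, let $\chi\in\cK$ satisfy $a^m_I(\chi)<1$. Then $\omega_\chi\leq\tr\otimes\nu$ for a state $\nu$, which we identify with its density. The vector $P_z\xi$ has density $\gamma_z=P_z\gamma_I(\xi)$ on $\cA_I\otimes\cR_m$. The support of $\gamma_z$ is $P_zZ$, and its partial trace over $\cA_I$ is at most $\kappa_zP_z$. Therefore,
\begin{align*}
|\ip{\chi}{P_z\xi}|&\leq\|\nu^{1/2}\gamma_z^{1/2}\|_1\leq\|\nu^{1/2}\gamma_z^{1/2}\|_2\,\|P_zZ\|_2\\
&\leq\tau(\nu P_z)^{1/2}\big(\kappa_z\Tr(P_zZ)\big)^{1/2}.
\end{align*}
Summing over $z$ and using the Cauchy-Schwarz inequality, we get $|\ip{\chi}{\xi}|^2\leq\Tr(\kappa Z)$. Now apply Lemma~\ref{lemma:norms}.

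For the third part, let $P_z$ and $\kappa_z$ refer to width $1$, and let $D=d^{|K|}$. By (\ref{eq:weyl}), inequality (\ref{eq:decay}) holds for $\Gamma_K(\Omega)$ with $\lambda=D$. A band of width $w$ is a sum of $w$ consecutive bands of width $1$, and at most a fraction $k/w$ of the offsets separates $z$ from $z+k$. So for some offset, which does not depend on $K$, the sum of $\kappa_z\tau(P_z)e^{-k/2}$ over the separated pairs is at most
\[ \frac ew\sum_{k\geq1}ke^{-k/2}\leq\frac{11}w. \]
The difference $\Gamma_K(\Omega)-\gamma_K(\Omega)$ consists of the separated blocks and their adjoints.
\end{IEEEproof}
From now on we fix, for each $m$ and $w$, an offset as in the third part.

To {\em split} an admissible vector $\xi$ on $I$ with {\em tolerance} $\delta>0$, put $\lambda^\pm=e^{-|I|(h\pm\delta)}$. Let $\Pi^-,\Pi,\Pi^+\in\cM_I$ be the spectral projections of $\kappa^{-1}\gamma_I(\xi)$ for
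\[ (\lambda^-,\infty),\qquad[\lambda^+,\lambda^-],\qquad[0,\lambda^+), \]
respectively. We discard the low-entropy part $\Pi^-\xi$ and the high-entropy part $\Pi^+\xi$, and keep $\Pi\xi$. The projections commute with $\gamma_I(\xi)$, so
\begin{equation}\label{eq:add}
\gamma_I(\xi)=\gamma_I(\Pi^-\xi)+\gamma_I(\Pi\xi)+\gamma_I(\Pi^+\xi).
\end{equation}
Taking partial traces, we get the same identity on every subset of $I$. In particular, the three parts are admissible.

We write $H_I(\xi)$ for the entropy $H(I|\cR_m)$ of the density $\gamma_I(\xi)$.

\begin{lemma}\label{lemma:split}
Let $I_1\supseteq\cdots\supseteq I_k$ have sizes $n_j\geq1$, and let $\xi_0=\Omega$. For $j=1,\ldots,k$, split $\xi_{j-1}$ on $I_j$ with tolerance $\delta_j$, discarding $\zeta_j^\pm$ and keeping $\xi_j$. Then the $2k+1$ vectors $\zeta_j^\pm$, $\xi_k$ are mutually orthogonal and have sum $\Omega$. For every $j$,
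\begin{align}
a^m_{I_j}(\xi_k)^2&\leq cn_je^we^{-n_j(h-\delta_j)},\nonumber\\
b^m_{I_j}(\xi_k)^2&\leq e^{n_j(h+\delta_j)},\label{eq:kept}\\[3pt]
a^m_{I_j}(\zeta_j^+)^2&\leq cn_je^we^{-n_j(h+\delta_j)},\nonumber\\
b^m_{I_j}(\zeta_j^-)^2&\leq e^{n_j(h-\delta_j)}.\label{eq:disc}
\end{align}
Furthermore,
\begin{gather}
H_{I_j}(\zeta_j^-)\leq n_j(h-\delta_j)\|\zeta_j^-\|^2,\label{eq:low}\\
H_{I_j}(\zeta_j^+)\geq n_j(h+\delta_j)\|\zeta_j^+\|^2-w-1,\label{eq:high}\\
H_{I_j}(\xi_{j-1})\leq H_{I_j}(\xi_j)+\sum_\pm H_{I_j}(\zeta_j^\pm)+\log3.\label{eq:three}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Fix $j$, put $I=I_j$ and $\gamma=\gamma_I(\xi_{j-1})$, and let $\Pi^\pm$, $\Pi$, $\lambda^\pm$ belong to step $j$. Clearly $\zeta_j^-\perp\zeta_j^+$. For $y\in\cM_I$,
\[ \ip{\zeta_j^\pm}{y\xi_j}=\Tr(\gamma\Pi^\pm y\Pi)=\Tr(\Pi\gamma\Pi^\pm y)=0. \]
All vectors produced at later steps have the form $y\xi_j$, and orthogonality follows.

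In particular, $\xi_k=y\xi_j$ for a contraction $y\in\cM_I$. As $\kappa$ is central, $\gamma_I(\xi_k)=y\Pi\gamma y^*\leq\lambda^-\kappa$. The support $Z$ of this density is equivalent in $\cM_I$ to a subprojection of $\Pi$. Hence $\Tr(\kappa Z)\leq\Tr(\kappa\Pi)\leq1/\lambda^+$, and Lemma~\ref{lemma:bands} gives (\ref{eq:kept}). It also gives (\ref{eq:disc}), because $\Pi^+\gamma\leq\lambda^+\kappa$ and $\Tr(\kappa\Pi^-)\leq1/\lambda^-$.

Next, let $\zeta$ be admissible, with $\beta=\gamma_I(\zeta)$, $\beta_0=\gamma_\emptyset(\zeta)$ and $q=\|\zeta\|^2$. By (H4),
\[ H_I(\zeta)=-\Tr\big(\beta\log(\kappa^{-1}\beta)\big)+\tau\big(\beta_0\log(\kappa^{-1}\beta_0)\big). \]
The last term is at most $0$, since $\beta_0\leq\kappa$. By the log-sum inequality it is at least $q\log(q/\tau(\kappa))\geq-w-1$. This proves (\ref{eq:low}) and (\ref{eq:high}).

Finally, let $f(x)=-x\log x$. The terms in (\ref{eq:add}) have orthogonal supports, so $\Tr f$ is additive on them. For their partial traces $\beta_1,\beta_2,\beta_3$, concavity of $\tau\circ f$ gives
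\[ \sum_i\tau(f(\beta_i))\leq\tau\Big(f\Big(\sum_i\beta_i\Big)\Big)+\log3. \]
This proves (\ref{eq:three}).
\end{IEEEproof}

\subsection{General Case}
We must show that little is discarded, however many splittings we perform. The next lemma is the only place where ergodicity is used directly.

\begin{lemma}\label{lemma:ergodic}
For every $\eta>0$ there is an $\ell_0$ with the following property. Let $J$ be an interval of length $\ell\geq\ell_0$, and let $w=\lceil\sqrt\ell\rceil$. If $m$ is sufficiently large, depending on $J$, then every density $\beta$ with $0\leq\beta\leq\gamma_J(\Omega)$ satisfies
\[ H(J|\cR_m)_\beta\leq\ell\,(h\Tr\beta+\eta). \]
\end{lemma}
\begin{IEEEproof}
Suppose not. Then there are intervals $J_i$ of lengths $\ell_i\to\infty$ and densities $\beta_i$ violating the bound, where each index $m_i$ can be taken as large as we like. By (\ref{eq:mart}) we may assume that $\|\rho\circ\Phi_{m_i}-\rho\|\leq1/i$ on $\cA_{J_i}\otimes\cR$.

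Define $g_i(y)=\Tr(\beta_i\Phi_{m_i}(y))$ on $\cA_{J_i}\otimes\cE$. Extend $g_i$ to $\cA\otimes\cE$ by the maximally mixed state on the other sites. Define $f_i$ in the same way from $\gamma_{J_i}(\Omega)$. Then $g_i\leq f_i$. For $K\subseteq J_i$, the third part of Lemma~\ref{lemma:bands} shows that on $\cA_K\otimes\cE$,
\begin{equation}\label{eq:gentle}
\|f_i-\rho\|\leq1/i+22\,d^{2|K|}/\sqrt{\ell_i}.
\end{equation}

Let $g$ be the weak$^*$ limit of a subnet of the averages
\[ \bar g_i=\frac1{\ell_i}\sum_{j\in J_i}g_i\circ T^j. \]
Then $g$ is $T$-invariant. For fixed finite $K$, we have $K+j\subseteq J_i$ for all but a bounded number of $j\in J_i$. So (\ref{eq:gentle}) gives $g(y)\leq\rho(y)$ for all positive $y\in\cA_K\otimes\cE$. Hence $g\leq\rho$, and by ergodicity $g=t\rho$, where $t$ is the limit of $\Tr\beta_i$ along the subnet.

Fix $n$. Each of the $n$ tilings of $\mZ$ by translates of $[n]$ cuts $J_i$ into whole tiles and fewer than $2n$ other sites. We apply (H4) and (H1) to each tiling and average. Using (H3), (H1) and (H2) next, we obtain
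\begin{align*}
H(J_i|\cR_{m_i})_{\beta_i}
&\leq\frac1n\sum_{j:\,[n]+j\subseteq J_i}H([n]+j|\cR_{m_i})_{\beta_i}\\
&\qquad+2n\log d\\
&\leq\frac1n\sum_{j\in J_i}H([n]|\cE)_{g_i\circ T^j}+3n\log d\\
&\leq\frac{\ell_i}nH([n]|\cE)_{\bar g_i}+3n\log d.
\end{align*}
Dividing by $\ell_i$ and using upper semicontinuity, we get $th+\eta\leq\frac tnH([n]|\cE)_\rho$. As $n$ is arbitrary, this contradicts the definition of $h$.
\end{IEEEproof}

We call $\psi\in\cH$ {\em $\delta$-flat on $I$} if
\[ a_I(\psi)^2\leq e^{-|I|(h-\delta)}\quad\mbox{and}\quad b_I(\psi)^2\leq e^{|I|(h+\delta)}. \]
We first achieve flatness along the branches of a binary tree. For $L=2^k\ell$, the {\em nodes} are the intervals obtained from $[L]$ by halving at most $k$ times. The {\em leaves} are the nodes of length $\ell$.

\begin{lemma}\label{lemma:tree}
Let $\delta,\eta>0$. For all sufficiently large $\ell$ the following holds for every $k\geq0$. There are vectors $\psi_x\in\cH$, $x\in[L]$, such that $\psi_x$ is $\delta$-flat on every node containing $x$, and
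\[ \frac1L\sum_{x\in[L]}\|\Omega-\psi_x\|^2\leq\eta. \]
\end{lemma}
\begin{IEEEproof}
Put $\eta'=\delta\eta/12$ and $w=\lceil\sqrt\ell\rceil$. Take $\ell$, and then $m$, so large that Lemma~\ref{lemma:ergodic} applies with $\eta'$ to all leaves.

The root $[L]$ receives the vector $\Omega$. Each node $I$ splits the vector it receives on $I$ with tolerance $\delta/2$. It discards $\zeta_I^\pm$ and passes the kept vector $\xi_I$ to both of its children. Lemma~\ref{lemma:split} applies along every branch. Put
\[ q^\pm=\frac1L\sum_I|I|\,\|\zeta_I^\pm\|^2. \]
Here and below, $I$ ranges over the nodes, of which there are fewer than $2L/\ell$, and $J$ ranges over the leaves. By orthogonality,
\begin{equation}\label{eq:mass}
\frac\ell L\sum_J\|\Omega-\xi_J\|^2=q^-+q^+=1-\frac\ell L\sum_J\|\xi_J\|^2.
\end{equation}

To bound $q^+$, put $\beta_J=\sum_{I\supseteq J}\gamma_J(\zeta_I^+)$. By (\ref{eq:add}), $\beta_J\leq\gamma_J(\Omega)$. So (H4), (H2) and Lemma~\ref{lemma:ergodic} give
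\begin{equation}\label{eq:plus}
\sum_IH_I(\zeta_I^+)\leq\sum_JH(J|\cR_m)_{\beta_J}\leq L(hq^++\eta').
\end{equation}
Comparing this with (\ref{eq:high}), we find
\[ q^+\delta/2\leq\eta'+2(w+1)/\ell. \]

To bound $q^-$, note that $Lh\leq H([L]|\cE)_\rho\leq H_{[L]}(\Omega)$ by (H3). Starting at the root, we alternately apply (\ref{eq:three}) and subadditivity over the two children. This gives
\[ Lh\leq\sum_I\Big(\sum_\pm H_I(\zeta_I^\pm)+\log3\Big)+\sum_JH_J(\xi_J). \]
We estimate the right-hand side by (\ref{eq:low}), by (\ref{eq:plus}), and by Lemma~\ref{lemma:ergodic} applied to $\gamma_J(\xi_J)\leq\gamma_J(\Omega)$. With (\ref{eq:mass}), the result is
\begin{align*}
h\leq{}&q^-(h-\delta/2)+hq^++h(1-q^--q^+)\\
&+2\eta'+(2\log3)/\ell.
\end{align*}
Hence $q^-\delta/2\leq2\eta'+(2\log3)/\ell$.

So $q^-+q^+\leq\eta$ once $\ell$ exceeds a bound that does not depend on $k$ or $m$. We may also assume that $cne^w\leq e^{n\delta/2}$ for all $n\geq\ell$. Now let $m\to\infty$ along a subsequence on which every $\xi_J$ converges weakly. For $x\in J$, let $\psi_x$ be the image of this limit under $V$. Flatness follows from (\ref{eq:kept}) and Lemma~\ref{lemma:limit}. The distance bound follows from (\ref{eq:mass}), weak lower semicontinuity and $V\Omega=\Omega$.
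\end{IEEEproof}

A random branch of a random tree approximates any given interval with a probability bounded away from zero.

\begin{lemma}\label{lemma:random}
For every $\delta>0$ there is a $\pi(\delta)>0$ with the following property. Let $\eta>0$, let $N$ be sufficiently large depending on $\delta$ and $\eta$, and let $M\geq N$. Then there is a random vector $\psi\in\cH$ with finitely many values such that $\Ex\|\Omega-\psi\|^2\leq\eta$ and, for each $n$ with $N\leq n\leq M$,
\[ \Pr(\psi\mbox{ is $\delta$-flat on }[n])\geq\pi(\delta). \]
\end{lemma}
\begin{IEEEproof}
Put $p=\lceil12(\log d)/\delta\rceil$ and $\pi(\delta)=1/(p(p+1))$. Choose $\ell$ such that Lemma~\ref{lemma:tree} holds with $\delta/8$ and $\eta$ for all leaf lengths of at least $\ell$. Let $N\geq p\ell$ and $2^k\geq4M$.

Draw $s$ uniformly from $\{p,\ldots,2p-1\}$, and then draw $x$ uniformly from $[2^ks\ell]$. Take the vector $\psi_x$ for the tree with leaf length $s\ell$, and put $\psi=U^{-x}\psi_x$. As $U\Omega=\Omega$, we have $\Ex\|\Omega-\psi\|^2\leq\eta$.

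Fix $n$. The numbers $2^js\ell$, with $j\geq0$ and $p\leq s<2p$, start at $p\ell$, and consecutive ones have ratio at most $1+1/p$. So one of them, say $n'$, satisfies
\[ (1+1/p)n\leq n'\leq(1+3/p)n. \]
Its exponent $j$ is at most $k$. The corresponding $s$ is drawn with probability $1/p$. Given this, the node of length $n'$ that contains $x$ also contains $x+[n]$ with probability at least $1-n/n'\geq1/(p+1)$. In that event, Lemma~\ref{lemma:norms} gives
\begin{align*}
\log a_{[n]}(\psi)^2&=\log a_{x+[n]}(\psi_x)^2\\
&\leq(n'-n)\log d-n'(h-\delta/8)\\
&\leq-nh+(6n\log d)/p+n\delta/2\\
&\leq-n(h-\delta),
\end{align*}
using $|h|\leq\log d$ and $n'\leq4n$. The bound for $b_{[n]}$ is obtained in the same way, with $-h$ in place of $h$.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\rho$ be a stationary, ergodic source as in Definition~\ref{def:source}, and let $0<\epsilon<1$. There is a source $\sigma$ such that $\frac12\|\sigma-\rho\|\leq\epsilon$ on all of $\cA\otimes\cE$ and
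\[ \lim_{n\to\infty}\frac1n\Hmin([n]|\cE)_\sigma=\lim_{n\to\infty}\frac1n\Hmax([n]|\cE)_\sigma=h. \]
\end{theorem}
\begin{IEEEproof}
For $i\geq1$, put $\pi_i=\pi(1/i)$ and $\eta_i=\pi_i\epsilon^22^{-i-1}$. Choose $N_1<N_2<\cdots$ so large that Lemma~\ref{lemma:random} applies with $1/i$, $\eta_i$ and $N_i$, and that
\begin{equation}\label{eq:tail}
\sum_{n\geq N_i}2(1+\sqrt{ecn})\,e^{-n/(2i)}\leq\eta_i/2.
\end{equation}
Let $\psi_i$ be the random vector obtained for $M=N_{i+1}$.

Fix $k$. By Lemma~\ref{lemma:limit} there is an $m\geq k$ such that $a^m_{[n]}\leq2a_{[n]}$ and $b^m_{[n]}\leq2b_{[n]}$ at all values of $\psi_1,\ldots,\psi_k$, for all $n<N_{k+1}$. We apply Lemma~\ref{lemma:split} with this $m$ and with $w=1$ to the chain
\[ [N_{k+1}-1]\supset[N_{k+1}-2]\supset\cdots\supset[N_1], \]
using tolerance $2/i$ on $[n]$ if $N_i\leq n<N_{i+1}$. Let $\zeta_n$ be the sum of the two parts discarded on $[n]$, and let $\xi^{(k)}$ be the vector kept at the end. These vectors are not random.

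Let $i\leq k$. Let $S$ be the random set of those $n$ with $N_i\leq n<N_{i+1}$ for which $\psi_i$ is $(1/i)$-flat on $[n]$, and put $\phi=\sum_{n\in S}\zeta_n$. A discarded part is almost orthogonal to a flat vector: for $n\in S$, duality and (\ref{eq:disc}) give
\[ |\ip{\zeta_n}{\psi_i}|\leq2(1+\sqrt{ecn})\,e^{-n/(2i)}. \]
So $|\ip{\phi}{\psi_i}|\leq\eta_i/2$, by (\ref{eq:tail}). The orthogonality in Lemma~\ref{lemma:split} now yields
\[ \|\phi\|^2=\ip{\phi}{\Omega}\leq\|\phi\|\,\|\Omega-\psi_i\|+\eta_i/2, \]
and hence
\[ \sum_{n\in S}\|\zeta_n\|^2=\|\phi\|^2\leq\|\Omega-\psi_i\|^2+\eta_i. \]
Each $n$ in the range lies in $S$ with probability at least $\pi_i$. Taking expectations, we get
\[ \sum_{N_i\leq n<N_{i+1}}\|\zeta_n\|^2\leq2\eta_i/\pi_i=\epsilon^22^{-i}. \]
Summing over $i$ and using orthogonality once more, we obtain $\|\Omega-\xi^{(k)}\|\leq\epsilon$.

Let $\xi$ be the weak limit of a subsequence of the $\xi^{(k)}$, and put $\psi=V\xi$. Then $\|\Omega-\psi\|\leq\epsilon$. By (\ref{eq:kept}) and Lemma~\ref{lemma:limit}, for all $i$ and $N_i\leq n<N_{i+1}$,
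\[ a_{[n]}(\psi)^2\leq ecn\,e^{-n(h-2/i)},\qquad b_{[n]}(\psi)^2\leq e^{n(h+2/i)}. \]
Let $\sigma$ be the state induced by $\psi/\|\psi\|$. The distance from $\Omega$ to the line through $\psi$ is at most $\epsilon$, so
\begin{equation}\label{eq:purified}
\tfrac12\|\sigma-\rho\|\leq\sqrt{1-F(\sigma,\rho)^2}\leq\epsilon.
\end{equation}
Normalization changes the entropies by a constant. Hence $\Hmin([n]|\cE)_\sigma\geq nh-o(n)$ and $\Hmax([n]|\cE)_\sigma\leq nh+o(n)$. By (\ref{eq:fid}), $\Hmin\leq\Hmax$ for every state, and the theorem follows.
\end{IEEEproof}
Consequently, the sandwiched conditional R\'enyi entropy rates of $\sigma$ equal $h$ for all orders $\alpha\in[1/2,\infty]$. We do not treat orders below $1/2$, and the proof gives no speed of convergence.

The conditional AEP, with its strong converse, is an easy consequence.

\begin{theorem}\label{thm:aep}
For a stationary, ergodic source $\rho$ and every $0<\epsilon<1$,
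\[ \lim_{n\to\infty}\frac1n\Hmin^\epsilon([n]|\cE)_\rho=\lim_{n\to\infty}\frac1n\Hmax^\epsilon([n]|\cE)_\rho=h. \]
\end{theorem}
\begin{IEEEproof}
Take $\sigma$ from Theorem~\ref{thm:main}, at trace distance at most $\min(\epsilon,(1-\epsilon)/2)$ from $\rho$. Its restrictions show that $\Hmin^\epsilon\geq nh-o(n)$ and $\Hmax^\epsilon\leq nh+o(n)$.

Let $\sigma'$ be any state on $\cA_{[n]}\otimes\cE$ that is $\epsilon$-close to $\rho$. On that algebra, $F(\sigma,\sigma')\geq(1-\epsilon)/2$. With $C=2\log(2/(1-\epsilon))$, inequality (\ref{eq:fid}) gives
\begin{align*}
\Hmin([n]|\cE)_{\sigma'}&\leq\Hmax([n]|\cE)_\sigma+C,\\
\Hmax([n]|\cE)_{\sigma'}&\geq\Hmin([n]|\cE)_\sigma-C.
\end{align*}
These are the opposite bounds.
\end{IEEEproof}

\subsection{An Infinite Key}
We say that $\rho$ has classical symbols $X_i$ if it is unchanged by measuring every site in the standard basis. We encode each symbol by a bit string of fixed length. The parity of a uniformly random subset of the bits of $X_0\ldots X_{n-1}$ is then a two-universal hash function.

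\begin{theorem}\label{thm:key}
Let $\rho$ be a stationary, ergodic source with classical symbols and $h>0$, and let $0<\epsilon<1$. There are integers $n_1\leq n_2\leq\cdots$, depending on $\rho$ and $\epsilon$, such that $(j\log2)/n_j\to h$ and the following holds. Let $f_1,f_2,\ldots$ be independent random parities, and put $Y_j=f_j(X_0,\ldots,X_{n_j-1})$. Then
\[ \Ex_f\,\sup_k\tfrac12\|\rho_{Y_1\ldots Y_k\cE}-\mu^{\otimes k}\otimes\rho_\cE\|\leq\epsilon. \]
\end{theorem}
\begin{IEEEproof}
Take $\sigma$ from Theorem~\ref{thm:main}, for $\epsilon/3$. Let $n_j$ be the least $n$ with
\[ \Hmin([n]|\cE)_\sigma\geq j\log2+2\log(3j^2/\epsilon). \]
These numbers are nondecreasing, and $(j\log2)/n_j\to h$. Now measure every site of $\sigma$. This does not increase the distance to $\rho$. It does not decrease the min-entropies either, since it fixes every $\tr\otimes\nu$.

For fixed $f_1,\ldots,f_{j-1}$, the bits $Y_{<j}$ are functions of $X_0,\ldots,X_{n_j-1}$. Adding them to the side information lowers the min-entropy by at most $(j-1)\log2$, as we may tensor $\nu$ with the counting measure on their values. So Theorem~\ref{thm:hash} gives
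\[ \Ex_f\|\sigma_{Y_jY_{<j}\cE}-\mu\otimes\sigma_{Y_{<j}\cE}\|\leq\epsilon/(3j^2). \]
By the triangle inequality, for every $k$,
\[ \Ex_f\tfrac12\|\sigma_{Y_1\ldots Y_k\cE}-\mu^{\otimes k}\otimes\sigma_\cE\|\leq\epsilon/3. \]
Replacing $\sigma$ by $\rho$ in the two terms costs at most $2\epsilon/3$. The distance is nondecreasing in $k$, so monotone convergence completes the proof.
\end{IEEEproof}
The supremum is the trace distance of the entire infinite key from an ideal one, for an adversary who holds $\cE$ and knows all the hash functions.

\section{Notions of $\epsilon$-Closeness}
We have used the trace distance. By (\ref{eq:purified}), Theorem~\ref{thm:main} also holds for the purified distance $\sqrt{1-F^2}$. So does Theorem~\ref{thm:aep}, because for states the purified-distance ball lies inside the trace-distance ball.

In \cite{STTV07} the set $\{\sigma:0\leq\sigma\leq\rho,\ \sigma(1)\geq1-\epsilon\}$ was proposed as better suited to the conditional case. With this set the conditional AEP fails, even for i.i.d.\ sources. The obstruction is the one observed in \cite[Section~VI]{DF13}: a pure state dominates only its own multiples. Let the source emit one half of each of a sequence of pairs in the pure state
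\[ \phi=\sqrt\lambda\,|00\rangle+\sqrt{1-\lambda}\,|11\rangle,\qquad1/2<\lambda<1, \]
and let $\cE$ be generated by the other halves. On $\cA_{[n]}\otimes\cE$, every $\sigma\leq\rho$ is the product of $n$ copies of $\phi$ with a functional on the remaining side information. The smooth min-entropy rate is therefore $-2\log(\sqrt\lambda+\sqrt{1-\lambda})$ for every $\epsilon<1$. This is strictly less than $h=\lambda\log\lambda+(1-\lambda)\log(1-\lambda)$.

Finally, the state $\sigma$ in Theorem~\ref{thm:main} cannot be required to be stationary. A stationary distribution at distance less than $1$ from a biased coin has that coin as an ergodic component of positive weight. Its min-entropy rate is then at most that of the coin, which is smaller than the coin's Shannon entropy.

\end{document}
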